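# The Price of Distribution in Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much robustness and accuracy are lost when contaminated data are split arbitrarily among machines. A protocol for $d$-dimensional linear regression has loss $(C,A)$ if it discards at most $C$ times as many samples as the centralized robust fit, and its largest remaining residual is at most $A$ times as large. We prove that, for $C\ge2$ and $A\ge1$, the communication needed for this loss is
$$\exp\big(\widetilde\Theta(d/(CA^2))\big),$$
up to factors polynomial in the dimension, the number of machines, the bit length and the logarithm of the sample size. The tilde hides one factor $\log(CA^2)$. Thus efficient protocols exist when robustness loss times squared accuracy loss is of order $d$, and they do not exist much below that. The lower bound holds for two machines and unrestricted interaction. The upper bound comes from a new rule for aggregating the outputs of a base robust learner. We also obtain nearly tight results for robust principal component analysis and for constrained regression with polynomially many samples.

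## 1 Introduction

Large data sets tend to contain outliers and to be stored on many machines. This raises two questions. (1) Can the machines match a centralized robust estimator without exchanging their data? (2) If not, what must they give up?

Feng, Xu and Mannor [17] gave an early answer. Their Distributed Robust Learning (DRL) framework runs a base robust learner on every machine and returns the geometric median of the results. Wherever the outliers are placed, DRL loses only a factor $2$ in breakdown point, and its error is within a constant factor of the error of the good local estimates. This guarantee needs the inliers on a typical machine to determine the parameter. It gives nothing when the data are divided by time, place or user, so that each machine sees only part of the problem. As [17] observes, reshuffling the data is too expensive.

In this work, inliers and outliers are both placed arbitrarily. We keep the three quantities of [17]: a robustness loss $C$, an accuracy loss $A$, and a communication cost of $B$ bits. For linear regression we show that the optimal trade-off is
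$$C\cdot A^2\cdot\log B\ \approx\ d .$$
Constant losses, like those of DRL, therefore require exponential communication. Without outliers, the same problem can be solved exactly with polynomial communication [5, 26]. Table 1 lists our results.

**Table 1.** Losses under arbitrary partitions of $n$ samples.

| Problem | Achieved with polynomial communication | Necessary with $B$ bits |
|---|---|---|
| Regression | $CA^2=O(d)$ | $CA^2=\Omega(d/\log B)$ |
| Regression, $A=1$ | $C=O(d/\log d)$ | $C=\Omega(d/\log B)$ |
| PCA of rank $d$ | $C=2$, $A=O(\sqrt d)$ | $A=\Omega(\sqrt{d/\log B})$ for every $C$ |
| Constrained regression, $n=\mathrm{poly}(d)$, $A\ge2$ | $CA=O(\sqrt d)$ | $CA=\Omega(\sqrt{d/\log d})$ unless $B=\Omega(n/d)$ |

Our protocol has the same outline as DRL. It calls a base learner on small data sets and aggregates the answers. The small data sets are chosen by reweighting. The aggregation step trims the list of answers and averages $s$ random survivors. Averaging multiplies the number of discarded samples by about $s$ and divides the worst remaining residual by about $\sqrt s$. This is where the product $CA^2$ comes from.

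### 1.1 Related Works

For arbitrarily partitioned data without outliers, boosting and Clarkson's algorithm [12] give efficient protocols for classification and linear programming [5, 6, 10, 14, 26]. With outliers, a constant multiple of the optimal classification error is achievable by a vote of many classifiers [6, 11]. Such a vote is not a parameter estimate. The agnostic lower bounds of [18, 22] concern exact or additive approximation of the optimal error, and those of [16] are in terms of the VC dimension. For center-based clustering, both losses can be kept constant [24]. We know of no earlier superpolynomial communication lower bound for regression with constant losses.

Our benchmark is the least quantile estimator, which generalizes Rousseeuw's least median of squares [25]. The running time needed to approximate the least number of violated linear constraints is studied in [3, 4, 9]. Our lower bound concerns communication and is unconditional. The endpoint $A=1$ of our upper bound is a standard combination of RANSAC [19] with the sampling lemma [12, 20]. What is new at that endpoint is its optimality.

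Several of our tools are borrowed. Capped reweighting comes from [12, 15]. Lemma 1 is a matrix form of the reweighting theorem of Cohen et al. [13]. Averaging a few random points is Maurey's empirical method. Lemma 2 extends an inequality of Latała and Nayar [23] from one random point to several, using the tensor-power argument found in [2, 8].

## 2 Preliminaries

### 2.1 Problem Setup

There are $n\ge2$ samples, divided arbitrarily among $k$ machines. Their entries are integers of at most $b$ bits. Sample $i$ has a residual $\rho_i(\theta)\ge0$ at each parameter $\theta\in\Theta$. In regression,
$$\rho_i(\theta)=|y_i-\langle x_i,\theta\rangle|,$$
and $\Theta=\mathbb R^d$ unless stated otherwise. The largest residual left after discarding $u$ samples is
$$Q_u(\theta)=\min\{r\ge0:\ \#\{i:\rho_i(\theta)>r\}\le u\}.$$
Given a number of outliers $z\ge1$, the centralized estimator $\theta^\star$ minimizes $Q_z$. We write $r^\star=Q_z(\theta^\star)$, and we say that $\theta$ *misses* sample $i$ if $\rho_i(\theta)>r^\star$.

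**Definition 1 (Loss).** A protocol has loss $(C,A)$ if, on every input, with probability at least $2/3$ it outputs $\widehat\theta\in\Theta$ with $Q_{Cz}(\widehat\theta)\le A r^\star$.

The machines know $n$ and $z$, share random coins, and post messages on a common board. The output is a function of the board and the coins. The cost is the worst-case number of bits posted. Rounds and local computation are unrestricted. Logarithms are natural unless a base is shown.

We use two standard observations. First, $Q_u(\theta)$ can be evaluated at a commonly known $\theta$ by distributed selection. In each phase every machine posts the median of its undecided samples, and comparison with the weighted median of these decides a quarter of the undecided samples. This takes $O(k\log n)$ posted samples and counts. So the machines can cheaply choose the best of several candidates.

Second, as $\theta$ and $r$ vary, there are at most $(n+1)^V$ distinct sets $\{i:\rho_i(\theta)>r\}$. In regression we may take $V=2d+4$ by Sauer's lemma, since each such set is cut out by a union of two halfspaces of $\mathbb R^{d+1}$.

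### 2.2 Trimming and Averaging

Our aggregation rule rests on two lemmas. The first removes a few members of a list, so that no quadratic form is dominated by a small number of the rest.

**Lemma 1 (Trimming).** Let $H_1,\dots,H_T$ be positive semidefinite $N\times N$ matrices, with $T\ge40N\ell$ and $\ell\ge1$. There is a set $G\subseteq[T]$, called the core, with $|G|\ge0.95T$ and the following property. If $R\ge0$ and $a^\top H_\tau a\le R$ for all but at most $\ell$ indices $\tau$, then
$$\frac1{|G|}\sum_{\tau\in G}a^\top H_\tau a\le3R,\qquad \max_{\tau\in G}a^\top H_\tau a\le40NR.$$

*Proof.* Put $\beta=20N/T$ and $H(w)=\sum_\tau w_\tau H_\tau$. For $\epsilon>0$, maximize $\sum_\tau w_\tau$ over the nonempty compact set of $w\in[0,1]^T$ satisfying
$$w_\tau H_\tau\preceq\beta\,(H(w)+\epsilon I)\quad\text{for all }\tau.$$
Increasing $w_\tau$ only relaxes the other constraints. Hence, if $w_\tau<1$ at the maximizer, the $\tau$th constraint is not strict, and so $\mathrm{tr}\big(w_\tau H_\tau(H(w)+\epsilon I)^{-1}\big)\ge\beta$. These traces sum to at most $N$. Therefore at most $N/\beta=T/20$ weights are below $1$.

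Let $\epsilon\to0$ along a sequence on which $w$ converges and $G=\{\tau:w_\tau=1\}$ is constant. In the limit, $w_\tau H_\tau\preceq\beta H(w)$. The number $S=a^\top H(w)a$ then satisfies
$$S\le TR+\ell\beta S\le TR+S/2,$$
so $S\le2TR$. The two claims follow from $\sum_{\tau\in G}a^\top H_\tau a\le S$ and from $a^\top H_\tau a\le\beta S$ for $\tau\in G$. ∎

The second lemma controls all affine functions at once on a small random sample. The sample size $s$ and the moment order $t$ enter only through their product.

**Lemma 2 (Averaging).** Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$, let $t\ge2$ be an integer, and draw $\theta^1,\dots,\theta^s$ independently from $\mu$. With probability at least $7/8$, every affine function $f$ satisfies
$$\frac1s\sum_{i=1}^s|f(\theta^i)|\le15\sqrt{1+\frac d{st}}\ \big(\mathbb E_\mu f^{2t}\big)^{1/2t}.$$

*Proof.* By homogeneity it suffices to treat $f$ with $\mathbb E_\mu f^{2t}\le1$. For $j\le s$, define
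$$P_f(\vartheta_1,\dots,\vartheta_j)=\prod_{i=1}^jf(\vartheta_i)^t.$$
This is homogeneous of degree $jt$ in the $d+1$ coefficients of $f$. So all the functions $P_f$ lie in one subspace of $L^2(\mu^j)$, of dimension at most
$$N_j=\binom{d+jt}{jt}\le\Big(e\big(1+\tfrac d{jt}\big)\Big)^{jt}.$$
Let $Z_j$ be the sum of the squares of an orthonormal basis of this subspace. Then $\mathbb EZ_j\le N_j$. Since $\mathbb EP_f^2\le1$, Cauchy–Schwarz gives $P_f^2\le Z_j$ on the support of $\mu^j$.

Apply Markov's inequality and a union bound. Except with probability $\sum_{j\ge1}9^{-j}=1/8$, we have $Z_j\le9^j\binom sjN_j$ for every $j$ and every choice of $j$ of the $s$ points.

On this event, let $a_j$ be the $j$th largest of the numbers $|f(\theta^i)|$. Evaluating $P_f$ at the $j$ points with the largest values gives $a_j^{2jt}\le(9es/j)^jN_j$. Since $t\ge2$,
$$a_j\le\Big(\frac{9es}j\Big)^{1/4}\sqrt{e\Big(1+\frac d{jt}\Big)}\le3.7\Big(\frac sj\Big)^{3/4}\sqrt{1+\frac d{st}}.$$
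Finally, $\frac1s\sum_{j\le s}(s/j)^{3/4}\le4$. ∎

## 3 Distributed Robust Learning under Arbitrary Partitions

### 3.1 The Framework

The base learner is the centralized estimator, applied to weighted samples. Put $L=\lceil\log_2n\rceil$, and let $K$ be a sufficiently large constant multiple of $V\log(nT)$.

> **Algorithm 1** (integer parameters $T,s,t$)
>
> 1. **Build a list.** Start with counters $m_i=0$. For $\tau=1,\dots,T$:
>    - Set $w_i=\min\{1,2^{m_i-L}\}$. Post each sample $i$, with its counter, independently with probability $\pi_i=\min\{1,Kw_i/z\}$. Abort if more than $6KT$ samples would be posted.
>    - For a set $E$, let $\widehat w(E)$ be the sum of $w_i/\pi_i$ over the posted $i\in E$. Let $(\theta_\tau,r_\tau)$ minimize $r\ge0$ subject to $\widehat w(\{i:\rho_i(\theta)>r\})\le1.1z$, with a fixed rule for ties.
>    - Increase $m_i$ by one for every $i$ in $E_\tau=\{i:\rho_i(\theta_\tau)>r_\tau\}$.
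> 2. **Trim.** Let $\phi(\theta)$ be the vector of the $N=\binom{d+t}t$ monomials of degree at most $t$. Take the core $G$ of the matrices $H_\tau=\phi(\theta_\tau)\phi(\theta_\tau)^\top$, with $\ell=10L$.
> 3. **Average.** Draw $s$ independent uniform indices from $G$ and average the corresponding $\theta_\tau$. Do this 30 times, and output the average with the smallest $Q_{2sz}$.

Every machine can compute the list and the core from the board. The total cost is $\mathrm{poly}(T,d,k,b,\log n)$ bits, and the base learner never sees more than $6KT$ samples.

### 3.2 Main Results: Robustness, Accuracy and Communication

**Theorem 1 (Upper Bound).** For all $C\ge2$ and $A\ge1$, linear regression has a protocol with loss $(C,A)$ and cost
$$\exp\Big(O\Big(\frac{d\,\log(CA^2)}{CA^2}\Big)\Big)\cdot\mathrm{poly}(d,k,b,\log n).$$
It also has a protocol with loss $(C,1)$ and cost $\exp(O(d/C))\cdot\mathrm{poly}(d,k,b,\log n)$.

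**Theorem 2 (Lower Bound).** There are absolute constants $c,c'>0$ such that the following holds. For all $d\ge2$, $C\ge1$, $A\ge1$ and $n\ge e^{c'd}$, there is a $z$ for which every protocol for linear regression with loss $(C,A)$ costs at least
$$c\,\exp\Big(\frac{c\,d}{CA^2}\Big)-2$$
bits. This holds even for $k=2$ and $b=O(\log d)$.

The exponents agree up to a constant when $A$ is bounded, and up to the factor $\log(CA^2)$ in general. In terms of sample size, constant losses require $n^{\Omega(1)}$ bits already in dimension $\Theta(\log n)$.

**Remark 1 (The hard regime).** Outliers are rare in the instances of Theorem 2. This is unavoidable, since a uniform subsample of $O((n/z)\,d\log n)$ samples gives loss $(2,1)$. Section 5 treats sample sizes polynomial in $d$.

### 3.3 Proof of Theorem 1

Call a sample *light* if at most $10L$ members of the list miss it, and *heavy* otherwise.

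**Lemma 3 (Quality of the List).** With probability at least $0.9$, Step 1 does not abort, and there are at most $1.4zT$ pairs $(i,\tau)$ such that $i$ is heavy and $\theta_\tau$ misses $i$.

*Proof.* Condition on the earlier rounds and fix a set $E$. The estimate $\widehat w(E)$ has mean $w(E)=\sum_{i\in E}w_i$. Its nonconstant terms lie in $[0,z/K]$, so its variance is at most $w(E)z/K$. By Bernstein's inequality,
$$|\widehat w(E)-w(E)|\le0.1\max\{w(E),z\}\tag{1}$$
fails with probability at most $2e^{-K/210}$. By the choice of $K$, with probability at least $0.95$, (1) holds in all rounds for all sets $\{i:\rho_i(\theta)>r\}$. Assume that it does.

The samples missed by $\theta^\star$ have weight at most $z$. So $(\theta^\star,r^\star)$ is feasible in each round, and $r_\tau\le r^\star$. Hence $E_\tau$ contains every sample missed by $\theta_\tau$. Also, (1) gives $w(E_\tau)\le1.1z/0.9\le1.25z$.

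The total weight starts at no more than $1$ and grows by at most $w(E_\tau)$ in round $\tau$. The expected number of samples posted in a round is therefore at most $3KT$. By Chernoff's bound, aborting adds at most $Te^{-KT}\le0.05$ to the failure probability.

A sample has weight $1$ once its counter reaches $L$. So the final counters satisfy
$$\sum_i(m_i-L)_+\le\sum_\tau w(E_\tau)\le1.25zT.$$
A heavy sample is missed at most $m_i\le\frac{10}9(m_i-L)$ times. Summing over heavy samples proves the lemma. ∎

Fix a list as in Lemma 3 and draw $s$ indices from the core. The expected number of heavy samples missed by some drawn parameter is at most $1.4zTs/|G|\le1.5sz$. Markov's inequality gives
$$\mathbb P\big(\text{at most }2sz\text{ heavy samples are missed by some drawn parameter}\big)\ge\tfrac14.\tag{2}$$
By convexity, every other heavy sample has residual at most $r^\star$ at the average.

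**The case $A\ge30$.** Take
$$s=\lfloor C/2\rfloor,\qquad t=\max\{2,\lceil800d/(sA^2)\rceil\},\qquad T=400NL.$$
For a light sample $i$, let $f(\theta)=y_i-\langle x_i,\theta\rangle$. Apply Lemma 1 to the coefficient vector of the polynomial $f^t$, with $R=(r^\star)^{2t}$. It shows that the mean of $f^{2t}$ over the core is at most $3(r^\star)^{2t}$.

Now apply Lemma 2 to the uniform measure on the core. With probability at least $7/8$, the average $\widehat\theta$ satisfies, for all light samples at once,
$$\rho_i(\widehat\theta)\le15\cdot3^{1/4}\sqrt{1+\frac d{st}}\;r^\star\le20\sqrt{1+\frac{A^2}{800}}\;r^\star\le Ar^\star.$$
Together with (2), this gives $Q_{2sz}(\widehat\theta)\le Ar^\star$ with probability at least $1/8$. The best of 30 draws fails with probability below $0.02$. Since $2s\le C$, the protocol has loss $(C,A)$.

If $t=2$, then $N=O(d^2)$. Otherwise $t=\Theta(d/(CA^2))$, and the bound $N\le(e(1+d/t))^t$ gives the stated cost.

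**Loss $(C,1)$.** This protocol also covers $A<30$. For a set $S$ of samples, let $(r_S,\theta_S)$ minimize $(r,\|\theta\|_2)$ lexicographically, subject to $r\ge0$ and $\rho_i(\theta)\le r$ for $i\in S$. The minimizer is unique, and the pairs $(r,\theta)$ with a strictly better objective form a convex set. By Helly's theorem, at most $d+1$ samples of $S$ already determine the minimizer. The distributed form of Clarkson's algorithm computes the optimum of such an LP-type problem with expected cost $\mathrm{poly}(d,k,b,\log n)$ [5, 12].

Put each sample in $S$ independently with probability $\pi$, where $\pi/(1-\pi)=4(d+1)/(Cz)$. With probability at least
$$(1-\pi)^z\ge e^{-4(d+1)/C},$$
the set $S$ contains no sample missed by $\theta^\star$. Condition on this event.

For a sample $i$ not missed by $\theta^\star$, let $p_i$ be the probability that $i$ violates the optimum of $S\setminus\{i\}$. That event is independent of whether $i\in S$. At most $d+1$ members of $S$ change the optimum when removed, so $\pi\sum_ip_i\le d+1$. The expected number of these samples with $\rho_i(\theta_S)>r_S$ is therefore $(1-\pi)\sum_ip_i\le Cz/4$.

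With probability at least $1/2$, then, at most $Cz/2+z\le Cz$ samples in total have residual above $r_S$. Moreover $r_S\le r^\star$. Run $O(e^{4(d+1)/C})$ trials, stopping at a large constant times the expected total cost, and keep the $\theta_S$ with the smallest $Q_{Cz}$. ∎

### 3.4 Proof of Theorem 2

We reduce from set disjointness. Alice holds $\mathcal A\subseteq[M]$ and Bob holds $\mathcal B\subseteq[M]$. Deciding with probability $2/3$ whether these sets intersect takes $\Omega(M)$ bits [21].

Each index will name a candidate parameter with a sparse block and a dense block. A good fit must be a combination of Alice's candidates and also a combination of Bob's. The sparse block forces the coefficients of such a combination to be concentrated. If the sets are disjoint, the dense block forces them to be spread out.

**Lemma 4 (Sparse Block).** Let $C,A\ge1$ and $M\ge2$ be integers, and put $q=60CA$ and $z=\lceil16A\log M\rceil$. There are $z$-element sets $S_1,\dots,S_M\subseteq[qz]$ such that, for every $U\subseteq[qz]$ with $|U|\le Cz$, the overlaps $o_j=|S_j\cap U|/z$ satisfy
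$$\sum_{j:\ o_j\ge1/(8A)}o_j^2\le6C.$$

*Proof.* Split $[qz]$ into $z$ blocks of size $q$. Let each $S_j$ take one uniform element from each block, all independently. It suffices to treat $|U|=Cz$.

Put $\kappa=q/(eC)$, so that $\kappa\ge8eA$ and $\kappa>e^3$. The variable $|S_j\cap U|$ is a sum of independent indicators with total mean $Cz/q$. Hence
$$\mathbb P(|S_j\cap U|\ge i)\le\frac{(Cz/q)^i}{i!}\le(\kappa i/z)^{-i}.$$
For $o=i/z\in[1/(8A),1]$ we have $e\le\kappa o\le\kappa$. Since $(\log y)/y$ decreases for $y\ge e$, it follows that $o\log\kappa\le\log(\kappa o)$.

Let $\xi_j=o_j^2\,\mathbf 1[o_j\ge1/(8A)]$ and $\lambda=(z/2)\log\kappa$. Then $\lambda o^2\le(i/2)\log(\kappa o)$, and so
$$\mathbb Ee^{\lambda\xi_j}\le1+\sum_{i\ge z/(8A)}(\kappa i/z)^{-i/2}\le1+\sum_{i\ge z/(8A)}e^{-i/2}\le1+\frac3M.$$
By independence, $\mathbb P(\sum_j\xi_j>6C)\le e^3\kappa^{-3Cz}$. There are at most $(eq/C)^{Cz}\le\kappa^{2Cz}$ sets $U$, so the total failure probability is below $1$. ∎

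**Lemma 5 (Dense Block).** There is an absolute constant $c_0\ge1$ with the following property. For all $M\ge2$ and $h\ge1$, with $\Delta=\sqrt{(\log M)/h}$, some $\Gamma\in\{\pm1\}^{h\times M}$ satisfies, for every $w\in\mathbb R^M$,
$$\|w\|_2\le c_0\Big(\frac{\|\Gamma w\|_2}{\sqrt h}+\Delta\|w\|_1\Big),\qquad\frac{\|\Gamma w\|_2}{\sqrt h}\le c_0\big(\|w\|_2+\Delta\|w\|_1\big).$$

*Proof.* This is a standard consequence of the restricted isometry property. By [7], there is an absolute $c_1>0$ such that, if $\sigma=\lfloor c_1h/\log M\rfloor\ge1$, some sign matrix satisfies
$$\tfrac12\|w\|_2\le\|\Gamma w\|_2/\sqrt h\le2\|w\|_2$$
for all $\sigma$-sparse $w$. Split a general $w$ into blocks of $\sigma$ entries in order of decreasing magnitude. The Euclidean norms of all blocks after the first sum to at most $\|w\|_1/\sqrt\sigma$. The triangle inequality now gives both claims. If $\sigma=0$, then $\Delta>\sqrt{c_1}$ and both claims hold for any sign matrix. ∎

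**Lemma 6 (Encoding a Hull by Samples).** Let $v_j\in[-1,1]^D$ for $j$ in a finite set $J$, and let $\Lambda\ge1$. There is a set $X$ of at most $9^D$ vectors, whose entries are multiples of $1/(8D)$ in $[-\Lambda,\Lambda]$, such that:

1. $|\langle x,v_j\rangle|\le1$ for all $x\in X$ and $j\in J$.
2. If $\max_{x\in X}|\langle x,\theta\rangle|\le A$, then $\theta=\sum_{j\in J}\alpha_jv_j+\zeta$ with $\|\alpha\|_1\le2A$ and $\|\zeta\|_1\le2A/\Lambda$.

*Proof.* Consider the norm
$$\|x\|_*=\max\Big\{\|x\|_\infty/\Lambda,\ \max_{j\in J}|\langle x,v_j\rangle|\Big\}\le D\|x\|_\infty.$$
If $\|x\|_*\le1$, rounding $\frac78x$ to the grid gives a point of the unit ball within distance $1/4$ of $x$. Let $X$ be a maximal $1/4$-separated set of grid points in the unit ball. Then $X$ is a $1/2$-net of the ball, and comparing volumes gives $|X|\le9^D$.

Claim 1 is immediate. Under the hypothesis of claim 2, the net property gives $\sup_{\|x\|_*\le1}|\langle x,\theta\rangle|\le2A$. By duality, $\theta/(2A)$ lies in the convex hull of the vectors $\pm v_j$ and $\pm e_l/\Lambda$. ∎

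*Proof of Theorem 2.* Rounding up, we may assume that $C$ and $A$ are integers. For $M\ge2$, take $q$, $z$ and the sets $S_j$ from Lemma 4. Take $\Gamma$ from Lemma 5, with columns $u_j$ and
$$h=\lceil2000c_0^2CA^2\log M\rceil.$$
The candidates $v_j=(\mathbf 1_{S_j},u_j)$ have dimension $D=qz+h\le c_2CA^2\log M$, for an absolute constant $c_2$.

Choose $M=\lfloor\exp(d/(c_2CA^2))\rfloor$. If $M<2$ there is nothing to prove. Otherwise $D\le d$, and we set the unused coordinates of all covariates to zero. Put $\Lambda=\lceil100c_0CAd\rceil$.

*The instance.* Lemma 6, applied with $J=\mathcal A$ and with $J=\mathcal B$, gives sets $X_{\mathcal A}$ and $X_{\mathcal B}$. There are two kinds of samples.

- **Hard samples**, each repeated $Cz+1$ times. Alice holds $(x,0)$ for $x\in X_{\mathcal A}$, and Bob holds $(x,0)$ for $x\in X_{\mathcal B}$. Alice also holds the sample with $x=\Lambda\sum_{l\le qz}e_l$ and $y=\Lambda z$.
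- **Soft samples**, each appearing once. Alice holds $(\Lambda e_l,0)$ for $l\le qz$.

This makes $e^{O(d)}$ samples. Each player adds copies of $(0,0)$ to reach a fixed share of $n$. Multiplying all data by $8D$ does not change the problem and gives integers of $O(\log d)$ bits. We work with the unscaled data.

Call $\theta$ *acceptable* if all hard samples, and all but at most $Cz$ soft samples, have residual at most $A$.

*Intersecting sets.* If $j\in\mathcal A\cap\mathcal B$, then $v_j$ has residual at most $1$ on everything except $z$ soft samples. So $r^\star\le1$. A successful output has at most $Cz$ residuals above $A$. Because hard samples are repeated $Cz+1$ times, that output is acceptable.

*Disjoint sets.* Suppose that $\theta$ is acceptable. By Lemma 6,
$$\theta=\sum_{j\in\mathcal A}\alpha_jv_j+\zeta=\sum_{j\in\mathcal B}\beta_jv_j+\zeta',$$
where $\|\alpha\|_1,\|\beta\|_1\le2A$ and $\|\zeta\|_1,\|\zeta'\|_1\le2A/\Lambda$.

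Let $U=\{l\le qz:|\theta_l|>A/\Lambda\}$, so that $|U|\le Cz$. The hard sample with $y=\Lambda z$ gives $\sum_{l\le qz}\theta_l\ge z-A/\Lambda$. Removing the coordinates outside $U$ and the contribution of $\zeta$, we get
$$z\sum_j\alpha_jo_j\ge z-\frac{A(d+3)}\Lambda\ge\frac{3z}4.$$
Indices with $o_j<1/(8A)$ contribute at most $1/4$ to $\sum_j\alpha_jo_j$. For the others, Cauchy–Schwarz and Lemma 4 give
$$\sqrt{6C}\,\|\alpha\|_2\ge\tfrac12.\tag{3}$$

On the dense block, the two representations give $\|\Gamma(\alpha-\beta)\|_2\le4A/\Lambda$. The vectors $\alpha$ and $\beta$ have disjoint supports, so Lemma 5 yields
$$\sqrt{6C}\,\|\alpha\|_2\le\sqrt{6C}\,\|\alpha-\beta\|_2\le4c_0A\sqrt{6C}\Big(\frac1\Lambda+\Delta\Big)\le0.1+0.22.$$
This contradicts (3). Hence no parameter is acceptable.

*The reduction.* The players run the protocol. Each then announces with one bit whether the output is acceptable on that player's samples. This decides disjointness with probability $2/3$, so the protocol costs at least $\Omega(M)-2$ bits. ∎

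**Remark 2 (Classification and streaming).** Take the instance above with $A=2$, and replace each $(x,y)$ by the two positive examples $(-x,2+y)$ and $(x,2-y)$. A vector $(\theta,\theta_0)$ has positive inner product with both exactly when $|\theta_0y-\langle x,\theta\rangle|<2\theta_0$. If it makes at most $Cz$ mistakes, then $\theta_0>0$ and $\theta/\theta_0$ is acceptable. So finding a homogeneous halfspace with at most $C$ times the optimal number of mistakes takes $\exp(\Omega(d/C))$ bits. By the usual simulation, Theorem 2 also bounds the product of passes and memory for streaming algorithms.

**Remark 3 (Prediction is cheaper).** For $T>20L$, the median of the predictions $\langle x_i,\theta_\tau\rangle$ is within $r^\star$ of $y_i$ unless at least half the list misses $i$. By Lemma 3, this happens for at most $2.8z$ samples, in line with [11]. The price in Theorem 2 is thus the price of returning a single parameter.

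## 4 Example I: Distributed Robust PCA

Here the samples are vectors $x_i\in\mathbb R^p$. The parameter is an orthogonal projection $P$ of rank $d$, and $\rho_i(P)=\|x_i-Px_i\|_2$. An average of projections need not be a projection, and the trade-off disappears: discarding more samples does not improve accuracy. Related streaming results without outliers appear in [1, 27].

**Theorem 3 (Robust PCA).**

(a) There is a protocol with loss $(2,10\sqrt d)$ and cost $\mathrm{poly}(p,k,b,\log n)$.

(b) For all $C,A\ge1$ and sufficiently large $n$, loss $(C,A)$ requires $c\exp(cd/A^2)-2$ bits, where $c>0$ is an absolute constant. This holds even for $k=2$, $z=1$, $p=d+1$ and $b=O(\log p)$.

*Proof.* (a) The squared residual is linear in $x_ix_i^\top$, so Step 1 and Lemma 3 apply with $V=p^2+1$. Take $T=400pL$ and $s=1$, and trim the matrices $H_\tau=I-P_\tau$. Let $\bar H$ be their mean over the core. By Lemma 1, every light sample $x$ has $x^\top\bar Hx\le3(r^\star)^2$.

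The matrix $I-\bar H$ is positive semidefinite with trace $d$. So $\bar H$ has at most $2d$ eigenvalues $\lambda_j$ in $(0,1/2)$. Let $g_j$ be corresponding orthonormal eigenvectors, and put
$$Z_\tau=\sum_j\|H_\tau g_j\|_2^2/\lambda_j.$$
The mean of $Z_\tau$ over the core is at most $2d$. Hence a random $\tau\in G$ has $Z_\tau\le16d$ with probability at least $7/8$.

Decompose a light sample $x$ along the eigenspaces of $\bar H$:

- The part in the kernel is annihilated by every $H_\tau$ with $\tau\in G$.
- The part with eigenvalues at least $1/2$ has norm at most $\sqrt6\,r^\star$.
- By Cauchy–Schwarz, $H_\tau$ maps the remaining part to a vector of norm at most $\sqrt{3Z_\tau}\,r^\star$.

So all light samples have residual at most $(\sqrt6+\sqrt{48d})r^\star\le10\sqrt d\,r^\star$. Combine this with (2) and take the best of 30 draws.

(b) Take $\Gamma$ from Lemma 5 with $h=p$, and let $\Lambda=2p\ge1/\Delta$. Each player applies Lemma 6 to the columns $u_j$ indexed by that player's set, repeats every resulting vector $\lfloor C\rfloor+1$ times, and pads with zeros. Identify a rank-$d$ projection with a normal vector $\theta$ of length $\sqrt p$. Its residuals are $|\langle x,\theta\rangle|/\sqrt p$.

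If the sets intersect, then $r^\star\le1/\sqrt p$, and a successful output has $|\langle x,\theta\rangle|\le A$ on all samples.

If the sets are disjoint, any such $\theta$ has the form $\Gamma\alpha+\zeta=\Gamma\beta+\zeta'$, with the bounds of Lemma 6. The first inequality of Lemma 5 gives $\|\alpha\|_2\le8c_0A\Delta$. The second then gives
$$1=\frac{\|\theta\|_2}{\sqrt p}\le c_0(\|\alpha\|_2+2A\Delta)+2A\Delta\le12c_0^2A\Delta.$$
This is impossible when $\log M<p/(144c_0^4A^2)$. The reduction from disjointness concludes as before. ∎

## 5 Example II: Constrained Robust Regression

We now let $\Theta\subset\mathbb R^d$ be a compact convex set known to all machines. Both $\theta^\star$ and the output must lie in $\Theta$. When $n$ is polynomial in $d$, the threshold moves to $CA\approx\sqrt d$. Above it, polynomial communication suffices. Below it, the cost is linear in $n$ up to a factor $d$.

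**Theorem 4 (Moderate Sample Sizes).** Let $n\ge d\ge2$. There are absolute constants $c,c'>0$ such that the following hold.

(a) For every compact convex $\Theta$, and also for $\Theta=\mathbb R^d$, and for $2\le C\le d$, some protocol of cost $\mathrm{poly}(d,k,b,\log n)$ has loss
$$\Big(C,\ 1+\frac{c'\sqrt d\,\log n}{C\log d}\Big).$$

(b) If $C,A\ge1$ and $CA\le c\sqrt{d/\log n}$, then for some polytope $\Theta$ and some $z$, loss $(C,A)$ requires $cn/d-2$ bits. This holds even for $k=2$ and $b=O(\log d)$.

*Proof.* (a) Run Algorithm 1 with $s=\lfloor C/2\rfloor$, $t=1$ and $T=400(d+1)sL$. The output lies in $\Theta$ by convexity. By the second bound of Lemma 1, a light sample has residual at most $\sqrt{40(d+1)}\,r^\star$ at every parameter in the core.

One draw misses a given light sample with probability at most $10L/|G|\le1/(sd)$. So $j$ or more of the $s$ draws miss it with probability at most $d^{-j}$. Take $j=\lceil\log(8n)/\log d\rceil$. With probability at least $7/8$, this happens to no light sample. All light samples then have residual at most
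$$\Big(1+\frac js\sqrt{40(d+1)}\Big)r^\star$$
at the average. Combine this with (2) as before.

(b) Assume that $C$ and $A$ are integers and that $M=\lfloor n/(5d)\rfloor\ge2$. Use Lemma 4 with its parameter $A$ set to $1$, so that $q=60C$ and $z=\lceil16\log M\rceil$.

Put $\delta=1/(25CA)$. By Hoeffding's inequality, there are $u_1,\dots,u_M\in\{\pm1\}^h$ with $h=O(\delta^{-2}\log M)$ and $|\langle u_i,u_j\rangle|\le\delta h$ for $i\ne j$. For small $c$ we have $qz+h\le d$. Let $\Theta$ be the convex hull of the vectors $v_j=(\mathbf 1_{S_j},u_j)$, padded with zeros.

The soft samples are $(8Ad\,e_l,0)$ for $l\le qz$, and Alice holds them. The $j$th hard sample has covariate $x_j=(0,u_j)/(\delta h)$ and response $0$. Alice holds $Cz+1$ copies of it if $j\notin\mathcal A$, and Bob holds $Cz+1$ copies if $j\notin\mathcal B$. There are at most $2Md+d\le n$ samples, which we pad and scale as before.

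If $j\in\mathcal A\cap\mathcal B$, then the $j$th hard sample is absent, and $v_j$ shows that $r^\star\le1$.

If the sets are disjoint, every hard sample is present. Suppose that a convex combination $\theta=\sum_j\alpha_jv_j$ is acceptable, and let $U$ index the soft samples with residual above $A$. The first $qz$ coordinates of $\theta$ sum to $z$, and those outside $U$ sum to at most $1/8$. By Lemma 4,
$$\tfrac78\le\sum_j\alpha_jo_j\le\tfrac18+\sqrt{6C}\,\|\alpha\|_2.$$
Hence some $j$ has $\alpha_j\ge\|\alpha\|_2^2\ge1/(11C)$. For this $j$,
$$\langle x_j,\theta\rangle\ge\frac{\alpha_j}\delta-1\ge\frac{25A}{11}-1>A,$$
a contradiction. The reduction from disjointness gives the bound $\Omega(M)-2$. ∎

## 6 Conclusions

The constant losses of DRL depend on the machines holding representative inliers. Under arbitrary partitions, robustness loss times squared accuracy loss must be about $d/\log B$ in linear regression. Reweighting, trimming and averaging attain this up to a logarithmic factor, and RANSAC attains it up to a constant when no accuracy may be lost.

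Two questions remain open. The first is the factor $\log(CA^2)$ between the exponents of Theorems 1 and 2. A similar logarithm separates the bounds in [2] for the rank of perturbed identity matrices. The second is whether the lower bound of Theorem 4 holds without a constraint on the parameter.
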